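# APPROXIMATE EQUILIBRIA OF DENSE LINEAR EXCHANGE MARKETS IN NEARLY LINEAR TIME – A WEIGHTED COMPLEMENTARITY APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized interior-point method for the Arrow–Debreu exchange market with linear utilities and arbitrary endowments. For a market with at most $n$ traders and goods, and with $m$ nonzero utility and endowment coefficients, it finds an $\varepsilon$-equilibrium in an expected number of $(m+n^{3/2})\log^{O(1)}(n/\varepsilon)$ operations on real numbers. In an $\varepsilon$-equilibrium no good is oversold, and every trader spends at least a fraction $1-\varepsilon$ of her income, only on goods whose utility per unit of money is within a factor $1-\varepsilon$ of her best. The bound does not depend on the size of the coefficients, and it is nearly linear in the number of coefficients whenever $m\ge n^{3/2}$. For dense markets, the earlier bounds known to us with a logarithmic dependence on $\varepsilon$ are at least cubic in $n$. The method follows the solutions of a weighted complementarity problem on a nonlinear manifold, with leverage scores as weights.

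**Key words.** weighted complementarity, interior-point, Arrow–Debreu equilibrium, directed Laplacian, sparsification

**AMS subject classifications.** 90C51, 90C33, 91B50

## 1. Introduction

Potra [23] proposed the weighted complementarity problem (wCP) as a general tool for computing equilibria. Over the nonnegative orthant it asks for a point $(x,s,y)$ of a given manifold such that $x,s\ge0$ and $xs=w$. In his main example, Fisher's market, the budgets are fixed and the manifold is affine. In an exchange market the budget of a trader is the value of her endowment, so it depends on the unknown prices. We show that the wCP approach handles this harder model, for dense linear markets, in essentially the time needed to read the data.

Eaves [16] formulated the linear exchange market as a linear complementarity problem. Convex formulations were given in [22, 19, 14], and Jain [19] derived a polynomial algorithm from one of them. Ye's interior-point method [27], which is the starting point of [23], needs $O(n^4\log(1/\varepsilon))$ operations. Jiang, Lee, Song and Wong [20] apply a cutting plane method whose overhead is cubic in $n$. The combinatorial algorithm of [15] and the strongly polynomial algorithm of Garg and Végh [17] find exact equilibria, with much larger exponents. The auction algorithm of [18] depends polynomially on $1/\varepsilon$.

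More is known for Fisher's market. Anstreicher [2] lowered Ye's iteration bound. Moreover, Shmyrev's formulation [24] is a flow problem with a separable convex cost, a class for which there are almost-linear algorithms [7]. No such formulation is known for exchange markets. Even when every trader wants a single good, the problem includes finding the stationary distribution of an arbitrary Markov chain.

Our main result, Theorem 4.5, is that an $\varepsilon$-equilibrium in the sense of (2.1) can be computed for every linear exchange market in an expected number of
$$(m+n^{3/2})\,\log^{O(1)}(n/\varepsilon)$$
real-number operations. The algorithm is randomized and its output is always correct. The power of the logarithm is large, and we claim no improvement for the computation of exact equilibria.

The proof has two parts.

In Section 3 we write the equilibrium conditions as a complementarity problem on a network, give each node a subsidy, and let money leak from the nodes at a rate $\eta$ that tends to zero. The resulting manifold is nonlinear and need not be monotone in the sense of [23]. We prove that near our path it is monotone up to a small error. This is enough to follow the path in about $\sqrt n$ steps, each of which examines only a small sample of the utility coefficients. Each step still reads all the endowments.

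In Section 4 we remove this cost. A market with dense endowments is reduced to polylogarithmically many problems with sparse endowments.

We use several ideas from earlier work. Leverage scores as weights, and the mixed norm used to control them, are due to Lee and Sidford [21]. The primal-dual form of the weights comes from [6]. The hyperbolic cosine potential is used as in [21, 12]. Sampling the step with the help of expanders follows van den Brand et al. [5], who obtained the bound $m+n^{3/2}$, up to logarithms, for bipartite matching. That paper is the closest to ours in technique, but it treats linear programs, whose Newton systems are symmetric. Ours are not symmetric, and we solve them by the directed Laplacian methods of [11, 10, 9, 1].

**Conventions.** As in [23], products, quotients, functions and inequalities of vectors are taken componentwise. The vector of ones is $\mathbf 1$. For a positive vector $w$ and a positive definite matrix $H$ we write
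$$\langle a,b\rangle_w=\textstyle\sum_e w_ea_eb_e,\qquad \|a\|_w^2=\langle a,a\rangle_w,\qquad \|\phi\|_H^2=\phi^TH\phi .$$
The constants in $O(\cdot)$ are absolute, and for a vector $\zeta\ge0$ the symbol $O(\zeta)$ denotes a componentwise bound. An *operation* is an arithmetic operation, comparison, square root, logarithm or exponential, the rounding of a number of polynomial size, or the drawing of a uniform or Gaussian random number.

## 2. The exchange equilibrium problem

### 2.1. Linear exchange markets

There is one unit of each good. Trader $i$ owns $\omega_{ij}\ge0$ of good $j$, so that $\sum_i\omega_{ij}=1$. Her utility for the amounts $X_{ij}\ge 0$ is $\sum_ju_{ij}X_{ij}$, where $u_{ij}\ge0$. Every trader wants some good, and we scale so that $\max_ju_{ij}=1$. We let $n$ be the number of traders and goods plus one.

At prices $p>0$ the income of trader $i$ is $I_i=\sum_j\omega_{ij}p_j$. For $0<\varepsilon<1$, the pair $(p,X)$ is an *$\varepsilon$-equilibrium* if, for all $i$ and $j$,
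$$
\sum_iX_{ij}\le1,\qquad (1-\varepsilon)I_i\le\sum_jp_jX_{ij}\le I_i,\qquad
X_{ij}>0\ \Rightarrow\ \frac{u_{ij}}{p_j}\ge(1-\varepsilon)\max_l\frac{u_{il}}{p_l}. \tag{2.1}
$$
Every trader, however poor, then gets at least $(1-\varepsilon)^2$ times her optimal utility. The unsold goods account for at most a fraction $\varepsilon$ of the total value.

### 2.2. The market as a complementarity problem on a network

A *network* has $n$ nodes and two kinds of arcs. Each node $i$ has an unknown *level* $y_i>0$.

A *rate arc* from $i$ to $j\neq i$ has a given rate $\Omega_{ji}>0$ and carries the flow $\Omega_{ji}y_i$. With $M=\operatorname{diag}(\Omega^T\mathbf 1)-\Omega$, the net outflow along these arcs is $My$, and $\mathbf 1^TM=0$.

A *market arc* $e=(i,j)$ has a given cost $c_e$, an unknown flow $x_e$, and the slack $s_e=\log y_j-\log y_i+c_e$. There is at most one market arc for each ordered pair of distinct nodes. Let $B$ be the incidence matrix of the market arcs, with rows defined by $B_e\phi=\phi_j-\phi_i$. We consider the problem
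$$
xs=0,\qquad s=B\log y+c,\qquad My=B^Tx,\qquad x,s\ge0. \tag{2.2}
$$
A pair $(x,y)$ is *admissible* if $x\ge0$, $y>0$ and $s(y)\ge0$. Its error is
$$\operatorname{err}(x,y)=\|My-B^Tx\|_1+x^Ts(y).$$

The *market network* has a node for each trader, a node for each good, and a *hub* $0$. Put $t=\varepsilon/4$. We discard all coefficients $u_{ij}$ and $\omega_{ij}$ smaller than $\varepsilon/(16n)$, and introduce the following arcs:

- a market arc $(i,j)$ of cost $-\log u_{ij}$ for each remaining utility;
- a rate arc from $j$ to $i$ of rate $\omega_{ij}$ for each remaining endowment;
- a rate arc of rate $t$ from each good to the hub;
- a rate arc of rate $1$ from the hub to each other node.

The level of a good will be its price.

**Proposition 2.1.** *An admissible pair of the market network with $y_0=1$ and $\operatorname{err}(x,y)\le\varepsilon/4$ can be turned into an $\varepsilon$-equilibrium in linear time. All its levels lie in $[1/6,\,4n/\varepsilon]$, and all its flows are at most $5n/\varepsilon$.*

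*Proof.* Put $p_j=y_j$ for the goods. Each balance equation holds up to $1/4$. The equation of the hub gives $\sum_jp_j\le n/t=4n/\varepsilon$. The equation of good $j$ gives
$$(1+t)p_j\ge\tfrac34+\sum_ix_{ij}.$$
Hence $p_j\ge1/2$ and $\sum_ix_{ij}\le(1+t)p_j$.

The discarded endowments of a trader are worth at most $1/4$. Her equation therefore gives $\sum_jx_{ij}\ge I_i+1/2$. The arcs with $s_e>\varepsilon$ carry at most $1/4$ in total. Remove their flow, and scale down the remaining flows of trader $i$ until they sum to $(1-\varepsilon)I_i$. Let $X_{ij}$ be the resulting flow divided by $p_j$. Then $\sum_iX_{ij}\le(1-\varepsilon)(1+t)\le1$.

On a market arc, $u_{ij}/p_j=\exp(-s_{ij})/y_i$. For a discarded utility, $u_{ij}/p_j<\varepsilon/(4n)$, which is less than the ratio of a good with $u_{il}=1$. This proves (2.1). Finally, each trader has an arc with slack at most $\varepsilon$ and an arc with $u_{il}=1$. These give $1/6\le y_i\le4n/\varepsilon$. ∎

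### 2.3. Three tools

We use the following known results.

**(T1) Directed Laplacian solvers** [11, 9, 1]. Let $W$ be an $n\times n$ matrix with $\ell$ nonzero entries, nonpositive off the diagonal. Suppose that its entries are at most $Y\ge2$ in absolute value and that its column sums are at least $1/Y$. Given $f$, a vector $\delta$ with $\|W\delta-f\|_2\le\|f\|_2/Y$ can be found in an expected number of $\ell\log^{O(1)}(nY)$ operations.

**(T2) Dynamic expander decomposition** [4, 5]. Let a simple graph on $n$ nodes undergo polynomially many edge insertions and deletions, chosen adaptively. Its edges can be kept partitioned into *pieces* of conductance at least $1/\log^{O(1)}n$, with $n\log^{O(1)}n$ nodes in total. The amortized cost is $\log^{O(1)}n$ per update, and the failure probability can be made any fixed inverse power of $n$. By Cheeger's inequality, each piece $Q$ satisfies
$$
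\sum_i\deg_Q(i)(\phi_i-\bar\phi_Q)^2\le\log^{O(1)}n\sum_{ij\in Q}(\phi_i-\phi_j)^2, \tag{2.3}
$$
where $\bar\phi_Q$ is the degree-weighted mean of $\phi$ on $Q$.

**(T3) Matrix Bernstein inequality** [26]. Let $A_l$ be independent $n_1\times n_2$ random matrices with mean zero and norm at most $b$. Suppose that $\sum\mathbb EA_lA_l^T$ and $\sum\mathbb EA_l^TA_l$ have norm at most $V$. Then
$$\Pr\Big[\big\|\textstyle\sum A_l\big\|\ge a\Big]\le(n_1+n_2)\exp\big(-a^2/(2V+2ab/3)\big).$$

## 3. An interior-point method for the network problem

In this section the network is arbitrary, with $m\ge1$ market arcs and $k$ rate arcs. We assume that a number $Z\ge n$ and a vector $\bar y$ are given such that
$$
\Omega\le Z,\qquad 1/Z\le\bar y\le Z,\qquad 1\le s(\bar y)\le Z. \tag{3.1}
$$
We seek an admissible pair with $\operatorname{err}(x,y)\le\|y\|_1/Z$.

Put $\nu=n/(m+n)$ and $d_i=1+\nu\deg(i)$, where the degree counts market arcs. Then $d\le n+1$ and $\mathbf 1^Td\le3n$. Rescale the levels, adjusting the rates and costs, so that $\bar y$ becomes $d$. The rates are now at most $Z^2$, and it suffices to achieve $\operatorname{err}(x,y)\le Z^{-4}\|y\|_1$ in the new scale.

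Let $L=L_0\lceil\log Z\rceil$, where $L_0$ is a sufficiently large absolute integer, and put
$$
\alpha=L^{-1},\quad\beta=L^{-2},\quad\lambda=L^{3},\quad K=L^{4},\quad\gamma=L^{-7},\quad N=L^{20},\quad\theta=L^{-11}n^{-1/2}.
$$
The symbol $\tilde O$ hides powers of $L$. *Polynomially bounded* means at most $(ZL)^{O(1)}$, which is less than $\exp(L/4)$. *With high probability* means with probability at least $1-\exp(-L)$. If $n<L$, we replace (T2) by the partition into single edges. Otherwise the number of updates below is polynomial in $n$, as (T2) requires.

### 3.1. The weighted central path

For $x>0$ and $s=s(y)>0$ define
$$
w=xs,\qquad \kappa=w^{1-\alpha}/s^2,\qquad H=B^T\operatorname{diag}(\kappa)B+K\operatorname{diag}(d),
$$
$$
R_e=B_eH^{-1}B_e^T,\qquad \sigma=\kappa R,\qquad \tau=\sigma+\nu .
$$
The leverage scores $\sigma_e$ are the diagonal entries of
$$P=\operatorname{diag}(\sqrt\kappa)\,BH^{-1}B^T\operatorname{diag}(\sqrt\kappa),$$
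and $0\preceq P\preceq I$. Our path is described by the wCP
$$
xs=\tau,\qquad s=B\log y+c,\qquad (M+\eta I)y=B^Tx+Kd. \tag{3.2}
$$
Here $Kd$ is the subsidy and $\eta y$ is the leak. The weights do not tend to zero. Instead the levels and flows grow like $1/\eta$.

Deviation from the path is measured by
$$v=\log(w/\tau),\qquad r=(M+\eta I)y-B^Tx-Kd .$$
With $\eta_0=6Z^4L^{13}$, we call $(x,y,\eta)$ *centered* if
$$
\|v\|_\infty\le\beta,\qquad\|r\|_{H^{-1}}\le\beta\gamma,\qquad Z^{-4}/6\le\eta\le\eta_0. \tag{3.3}
$$

**Lemma 3.1.** *At a centered point the following hold.*

1. *$\nu/2\le w\le3$, $\ \mathbf 1^Tw\le3n$, and $x/(2s)\le\kappa\le2x/s$.*
2. *$R\le4s^2$. For every $\phi$ we have $\|B\phi/s\|_\infty\le2\|\phi\|_H$, $\ \|B\phi/s\|_w\le2\|\phi\|_H$, and $\|\phi\|_\infty\le\|\phi\|_d\le\beta\|\phi\|_H$.*
3. *If $s_e\ge4\beta$, then $w_e\le2\nu$. For every $\phi$,*
$$\sum_{e=(i,j)}w_e(\phi_i+\phi_j)^2=O(\beta^2)\|\phi\|_H^2. \tag{3.4}$$
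4. *Put $\hat x=x+\kappa\,(BH^{-1}r)$ and $\hat d=d\,(1+H^{-1}r)$. Then $|\hat x-x|\le x/2$, $|\hat d-d|\le d/3$, and*
$$(M+\eta I)y=B^T\hat x+K\hat d,\qquad Kn/2\le\eta\|y\|_1=K\mathbf 1^T\hat d\le4Kn. \tag{3.5}$$
5. *The components of $x,s,y$ and their reciprocals are polynomially bounded.*

*Proof.* Part 1 follows from $\sigma\le1$, $\mathbf 1^T\sigma\le n$ and the choice of $\alpha$. Since $\kappa R\le\tau\le2w$, we have $R\le4s^2$. The rest of part 2 follows from the Cauchy–Schwarz inequality and $K^{-1/2}=\beta$.

For part 3, note that $R_e\le2/K$. If $s_e\ge4\beta$, this gives $\sigma_e\le w_e/4$, and hence $w_e\le2\nu$. Such arcs contribute at most $4\|\phi\|_d^2$ to (3.4). For the other arcs,
$$(\phi_i+\phi_j)^2\le8\min(\phi_i^2,\phi_j^2)+32\beta^2(B_e\phi/s_e)^2 .$$
The arcs with both ends in a node set $S$ define a principal submatrix of $P$ of rank at most $|S|$. Their scores therefore sum to at most $|S|$, and their weights $w_e$ sum to at most $2\sum_{i\in S}d_i$. Integrating over the level sets of $\phi^2$ gives $\sum_ew_e\min(\phi_i^2,\phi_j^2)\le2\|\phi\|_d^2$. Now (3.4) follows from part 2.

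Part 4 follows from part 2 and the identity $r=H(H^{-1}r)$. The second relation in (3.5) is the sum of the components of the first.

For part 5, (3.5) bounds $y$ from above. Let $i$ minimize $y_i/d_i$. Every market arc leaving $i$ has $s_e(y)\ge s_e(d)\ge1$, so $\hat x_e\le3\nu$. Therefore
$$(M_{ii}+\eta)y_i\ge K\hat d_i-3d_i\ge d_i,$$
which bounds $y$ from below. It follows that $s$ is bounded above. Next,
$$\mathbf 1^T\hat x\le\hat x^Ts(d)=\hat x^Ts-(B^T\hat x)^T\log(y/d),$$
and the right-hand side is polynomially bounded by (3.5). The lower bounds on $x$ and $s$ follow from $xs\ge\nu/2$. ∎

We start from
$$
\eta=\eta_0,\qquad x=\nu/s(d),\qquad y=(Kd+B^Tx)/\eta_0. \tag{3.6}
$$
Since $|B^Tx|\le d$, we have $s=s(d)+O(1/K)$, $w=\nu(1+O(1/K))$ and $\sigma=O(\nu/K)$. Thus $\|v\|_\infty=O(L^{-4})$. Also $r=My$, so
$$\|r\|_{H^{-1}}\le\|My\|_1\le2nZ^2\cdot3Kn/\eta_0\le\beta\gamma .$$
The starting point is therefore centered. At this point the potential
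$$\Phi=\sum_e\cosh(\lambda v_e)$$
is at most $2m$.

### 3.2. The search direction

We use the norm
$$\|h\|_\circ=\max\{\|h\|_w,\ L^{-2}\|h\|_\infty\}$$
and denote its dual by $\|\cdot\|_*$. A *sample with probabilities $\pi$* is a random vector $\chi$ with independent components, where $\chi_e=1/\pi_e$ with probability $\pi_e$ and $\chi_e=0$ otherwise.

**Lemma 3.2.** *At a centered point let $\chi$ be a sample with $\pi\ge\min(1,Nw)$. Fix vectors $f$ and $h$, with $|f|\le2\kappa$. With high probability,*
$$
\big\|H^{-1/2}B^T\operatorname{diag}((\chi-1)f)BH^{-1/2}\big\|\le L^{-9},\qquad
\big\|B^T((\chi-1)xh)\big\|_{H^{-1}}\le L^{-9}\|h\|_\circ .
$$

*Proof.* Only arcs with $\pi_e<1$ contribute. In the first sum each term has norm at most $2\sigma_e/\pi_e\le4/N$, and the variance is at most $8/N$. In the second sum, $R_e\le4s_e^2$ shows that each term has norm at most $2|h_e|/N$ and that the variance is at most $4\|h\|_w^2/N$. Apply (T3). ∎

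The algorithm stores $x$, $y$ and $B^Tx$. It can thus evaluate any one $s_e$ or $w_e$ in constant time, and all of $r$ in time $O(n+k)$. It also stores *records* $\bar s,\bar w,\bar v$. They are *accurate* if
$$|\log(\bar s/s)|,\quad|\log(\bar w/w)|,\quad|\bar v-v|\ \le\ L^{-5}.$$
The components of $\bar v$ and $\log\bar w$ are multiples of $L^{-6}$. So the arcs fall into $\tilde O(1)$ *groups* on which $(\bar v,\bar w)$ is constant.

Let $g$ minimize $\sinh(\lambda\bar v)^Tg$ subject to $\|g\|_{\bar w}\le\gamma$ and $\|g\|_\infty\le L^2\gamma$. Explicitly,
$$
g=-\operatorname{sign}(\bar v)\,\min\big(L^2\gamma,\ \mu\,|\sinh(\lambda\bar v)|/\bar w\big), \tag{3.7}
$$
where $\mu\in(0,\infty]$ is the largest value for which $\|g\|_{\bar w}\le\gamma$. This vector is constant on groups and is found in time $\tilde O(1)$.

Put $\eta^+=(1-\theta)\eta$ and draw a sample $\chi$ with probabilities $\min(1,Nw)$. The direction $(a,b,\delta)$ consists of relative changes of $(x,s,y)$. It is defined by
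$$
\begin{aligned}
b&=B\delta/s,\\
(1+\alpha)a+(3+\alpha)b&=2g,\\
(M+\eta^+I)(y\delta)-B^T(\chi xa)&=\theta\eta y-r .
\end{aligned} \tag{3.8}
$$
Eliminating $a$ and $b$ leaves a system for $\delta$ with the matrix
$$(M+\eta^+I)\operatorname{diag}(y)+\tfrac{3+\alpha}{1+\alpha}\,B^T\operatorname{diag}(\chi x/s)B .$$
This matrix is nonpositive off the diagonal and has column sums $\eta^+y$. It has $\tilde O(n+k)$ nonzero entries in expectation. By Lemma 3.1(5), tool (T1) applies. Components of $a$ and $b$ are evaluated only when they are needed.

All linear systems are solved with absolute error and residual at most $\exp(-L)$, and we write as if the solutions were exact. By Lemma 3.1(5), the omitted errors contribute at most $\exp(-L/2)$ to the residuals, probabilities and estimates below, which the stated error terms absorb.

The next lemma replaces the monotonicity assumption of [23].

**Lemma 3.3.** *At a centered point with accurate records, with high probability,*
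$$\|\delta\|_H+\|a\|_\circ+\|b\|_w+\|b\|_\infty=O(\gamma),\qquad \langle a,b\rangle_w\ge-O(\beta)\gamma^2,$$
*and $\rho=B^T((\chi-1)xa)$ satisfies $\|\rho\|_{H^{-1}}=O(L^{-9}\gamma)$.*

*Proof.* Lemma 3.2 with $f=x/s$ and $h=g$ gives $\|\rho\|_{H^{-1}}=O(L^{-9})(\gamma+\|\delta\|_H)$. Multiplying the last equation of (3.8) by $\delta^T$, we get
$$\langle a,b\rangle_w=\delta^TM(y\delta)+\eta^+y^T\delta^2-\theta\eta\,y^T\delta+\delta^T(r-\rho).$$
Since $\delta_i(\delta_i-\delta_j)\ge(\delta_i^2-\delta_j^2)/2$, equation (3.5) gives
$$
\delta^TM(y\delta)=\sum_{i,j}\Omega_{ji}y_i\delta_i(\delta_i-\delta_j)\ge\tfrac12(\delta^2)^TMy
\ge\tfrac K3\|\delta\|_d^2-\tfrac\eta2y^T\delta^2+\tfrac12\hat x^TB\delta^2 .
$$
The last term has no definite sign. However, $B_e\delta^2=s_eb_e(\delta_i+\delta_j)$, so (3.4) yields
$$|\hat x^TB\delta^2|\le\tfrac32\sum_ew_e|b_e|\,|\delta_i+\delta_j|=O(\beta)\|\delta\|_H^2 .$$
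Moreover, $\eta^+-\eta/2\ge\eta/4$, and
$$\tfrac\eta4y^T\delta^2-\theta\eta\,y^T\delta\ge-\theta^2\eta\|y\|_1\ge-4\theta^2Kn=-4\beta^2\gamma^2 .$$
Combining these estimates, we obtain
$$
\langle a,b\rangle_w\ge\tfrac K3\|\delta\|_d^2-O(\beta)\big(\gamma^2+\|\delta\|_H^2\big). \tag{3.9}
$$
The second equation of (3.8) gives $\langle a,b\rangle_w\le2\|g\|_w\|b\|_w-2\|b\|_w^2$. Also $\|\delta\|_H^2\le2\|b\|_w^2+K\|\delta\|_d^2$. Together with (3.9), these imply $\|\delta\|_H=O(\gamma)$. The other claims follow from Lemma 3.1(2), (3.8) and (3.9). ∎

The weights $\tau$ move with the point. Let $P^{(2)}$ be the matrix with entries $P_{ef}^2$. It is positive semidefinite and its row sums are at most $\sigma$, so $0\preceq P^{(2)}\preceq\operatorname{diag}(\sigma)$. Put
$$\Pi=\operatorname{diag}(\tau)^{-1}P^{(2)},\qquad\Lambda=\operatorname{diag}(\sigma/\tau)-\Pi .$$
Both operators are self-adjoint for $\langle\cdot,\cdot\rangle_\tau$, with spectrum in $[0,1]$. In addition, $\Pi$ has nonnegative entries and row sums at most $1$.

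We shall see that the first-order change of $v$ is
$$
a+b-\Lambda z=g+h,\qquad\text{where}\quad z=(1-\alpha)a-(1+\alpha)b,\quad h=\big(\tfrac12I-\Lambda\big)z. \tag{3.10}
$$
The uncontrolled part $h$ lies in a strictly smaller ball than the one from which $g$ is chosen.

**Lemma 3.4.** *If the conclusions of Lemma 3.3 hold, then $\|h\|_\circ\le(1-\alpha/7)\gamma$.*

*Proof.* We have $g+z/2=a+b$ and $g-z/2=\alpha a+(2+\alpha)b$. Also $\|g\|_w^2\le3(\|a\|_w^2+\|b\|_w^2)$. Hence
$$
\|g\|_w^2-\tfrac14\|z\|_w^2=\alpha\|a\|_w^2+(2+\alpha)\|b\|_w^2+(2+2\alpha)\langle a,b\rangle_w\ge\tfrac\alpha3\|g\|_w^2-O(\beta)\gamma^2 .
$$
Now $\|h\|_\tau\le\|z\|_\tau/2$, the vectors $\tau$, $w$, $\bar w$ agree up to factors $1+O(\beta)$, and $\beta=\alpha^2$. It follows that $\|h\|_w\le(1-\alpha/7)\gamma$.

Since $P_{ef}^2\le\sigma_e\sigma_f$,
$$|(\Pi z)_e|\le\tau_e^{-1}\Big(\sum_fP_{ef}^2\Big)^{1/2}\Big(\sum_fP_{ef}^2z_f^2\Big)^{1/2}\le\|z\|_\tau=O(\gamma).$$
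Furthermore, $z/2=\frac{1-\alpha}{1+\alpha}g+O(|b|)$. Therefore
$$|h|\le|z|/2+|\Pi z|\le(1-\alpha)L^2\gamma+O(\gamma)\le(1-\alpha/7)L^2\gamma . \qquad∎$$

### 3.3. The step

Draw a new sample $\chi'$ with probabilities $\min(1,N(w+|a|))$. Put $\tilde a=\chi'a$ and
$$
x^+=x(1+\tilde a),\qquad y^+=y(1+\delta). \tag{3.11}
$$
Only the sampled flows change. Write $\zeta=|\tilde a|+|b|$. Since $|\tilde a|\le\max(|a|,1/N)$, the conclusions of Lemma 3.3 imply
$$
\|\zeta\|_\infty=O(L^{-5}),\qquad\mathbb E\zeta=|a|+|b|. \tag{3.12}
$$

**Lemma 3.5.** *Suppose that the conclusions of Lemma 3.3 hold. Then $x^+,y^+,s^+$ are positive. With respect to the choice of $\chi'$, we have $\mathbb E\Phi^+\le\Phi+m$, and $\|r^+\|_{(H^+)^{-1}}\le\beta\gamma$ with high probability.*

*Proof.* We have $s_e^+-s_e=(B_e\delta)(1+O(\|\delta\|_\infty))$. This gives positivity, and
$$\log(x^+/x)=\tilde a+O(L^{-5}\zeta),\qquad\log(s^+/s)=b+O(L^{-5}\zeta).$$
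Thus $\kappa^+=\kappa(1+z')$, where $z'=(1-\alpha)\tilde a-(1+\alpha)b+O(L^{-5}\zeta)$. In particular, $H^+$ and $H$ agree spectrally up to a factor $1+O(L^{-5})$.

By (3.8), $r^+=\rho-B^T((\chi'-1)xa)$. Lemmas 3.2 and 3.3 show that its norm is $O(L^{-9}\gamma)$ with high probability. This proves the claim on $r^+$.

With $E=H^+-H$ we have
$$(H^+)^{-1}=H^{-1}-H^{-1}EH^{-1}+H^{-1}E(H^+)^{-1}EH^{-1}.$$
Using $(H^+)^{-1}\preceq2H^{-1}$ and $P\preceq I$, we find
$$\sigma^+=(1+z')\big(\sigma-P^{(2)}z'+O(P^{(2)}z'^2)\big).$$
Put $\hat\zeta=\zeta+\Pi\zeta$. Then $\log(\tau^+/\tau)=\Lambda z'+O(L^{-5}\hat\zeta)$. By (3.10) and (3.12),
$$
v^+-v=O(\hat\zeta),\qquad
\mathbb E(v^+-v)=g+h+O(L^{-5}\,\mathbb E\hat\zeta),
$$
where $\|\hat\zeta\|_\infty=O(L^{-5})$ and $\|\mathbb E\hat\zeta\|_\circ=O(\gamma)$.

Let $S=\|\sinh(\lambda v)\|_*$ and $S'=\|\cosh(\lambda v)\|_*$. Then $S\le S'\le S+mL^2$. Accuracy of the records gives
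$$|\sinh(\lambda\bar v)-\sinh(\lambda v)|=O(\beta)\cosh(\lambda v).$$
The choice of $g$ therefore gives $\sinh(\lambda v)^Tg\le-\gamma S+O(\beta\gamma)S'$. Taylor's formula and Lemma 3.4 now yield
$$
\begin{aligned}
\mathbb E\Phi^+-\Phi&\le\lambda\sinh(\lambda v)^T(g+h)+O(\lambda^2L^{-5})\cosh(\lambda v)^T\mathbb E\hat\zeta\\
&\le\lambda\gamma\big(-\alpha S/7+O(\beta)S'\big)\ \le\ O(\lambda\gamma\beta L^2)\,m\ \le\ m . \qquad∎
\end{aligned}
$$

### 3.4. Sampling and keeping the records

Divide the arcs $(i,j)$ into $O(L)$ classes according to $l=\lfloor\log_2\bar s_e\rfloor$ and to whether $i<j$. Apply (T2) to each class. We keep an array of the arcs of each group, and an array of the arcs of each piece at each of its nodes. Changing one record costs $\tilde O(1)$ amortized time.

**Lemma 3.6.** *Suppose that $\bar s$ is within a factor $2$ of $s$. Let $f\ge0$ be constant on groups, and let $\phi$ be a node vector. Suppose that $\pi\le\min(1,f+(B\phi/s)^2)$ and that each $\pi_e$ can be evaluated in constant time. Then a sample with probabilities $\pi$ can be drawn in expected time*
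$$\tilde O\big(n+\min\{m,\ \|f\|_1+\|B\phi/s\|_2^2\}\big).$$

*Proof.* If $e=(i,j)$ lies in a piece $Q$ of class $l$, then
$$(B_e\phi/s_e)^2\le8\cdot4^{-l}\big((\phi_i-\bar\phi_Q)^2+(\phi_j-\bar\phi_Q)^2\big).$$
Select each entry of the array of $Q$ at $i$ independently with probability $\min(1,24\cdot4^{-l}(\phi_i-\bar\phi_Q)^2)$. Select each entry $e$ of a group independently with probability $\min(1,3f_e)$. Using geometric jumps, the cost for an array is proportional to one plus the number of selected entries.

Each arc is selected with a known probability that is at least $\pi_e$. Independent rejection lowers this probability to $\pi_e$. Inequality (2.3) bounds the expected number of selections. ∎

To *refresh* a set of arcs at a centered point, draw a sample $\chi$ with probabilities $\min(1,Nw)$ and form
$$
G=B^T\operatorname{diag}(\chi\kappa)B+K\operatorname{diag}(d). \tag{3.13}
$$
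Following [25], draw $N$ Gaussian vectors $\psi$ with covariance $G$, and estimate $R_e$ by the average of $(B_eG^{-1}\psi)^2$. By Lemma 3.2 and chi-square concentration, with high probability all these estimates have relative error $O(L^{-9})$. We use them to reset the records of the given arcs, with error $O(L^{-6})$. The expected cost is $\tilde O(n)$, plus $\tilde O(1)$ for each arc.

After each step we refresh the arcs *marked* by the following rules.

**(M1)** Mark every arc whose flow has changed.

**(M2)** Mark each arc with probability $\min(1,N|b_e|)$.

**(M3)** Repeat the following trial $N$ times independently.

- Draw the matrix (3.13) at the old and at the new point, and call the results $G$ and $G^+$. Couple the two samples $\chi,\chi^+$ by using one uniform random number per arc for both.
- Draw a Gaussian vector $\psi$ with covariance $\Gamma=B^T\operatorname{diag}(|\chi^+\kappa^+-\chi\kappa|)B$.
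- For $\phi=G^{-1}\psi$, and again for $\phi=(G^+)^{-1}\psi$, mark each arc with probability $\min(1,(B_e\phi/s_e)^2)$.

The coupled samples are produced by drawing one sample with the larger of the two probabilities and thinning it. Rule (M3) detects changes in $R_e$ that are caused by other arcs.

**Lemma 3.7.** *Consider polynomially many steps, stopped as soon as a point is not centered, a record is inaccurate, or a conclusion of Lemma 3.3 fails. The probability of stopping because of an inaccurate record is at most $\exp(-L/2)$. The expected cost of marking and refreshing is $\tilde O(n+m/\sqrt n)$ per step.*

*Proof.* Let $\hat R_e=\mathbb E\,B_eG^{-1}B_e^T$. This is a deterministic function of the point. We always have $B_eG^{-1}B_e^T\le1$, so Lemmas 3.1 and 3.2 give $|\hat R_e-R_e|=O(L^{-9})s_e^2$.

*Accuracy.* Fix the old and new points and consider one trial of (M3). Except with probability $2\exp(-L)$, both $G$ and $G^+$ lie between $H/2$ and $2H$. In that case $\Gamma\preceq G+G^+\preceq4H$. Given the two samples, each of the two variables $B_e\phi/s_e$ is then a centered Gaussian with variance at most $64$. For such a variable $Y$, the expectation of $\min(1,Y^2)$ is at least an absolute constant times its variance.

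Since $-\Gamma\preceq G^+-G\preceq\Gamma$,
$$
\big|B_e\big(G^{-1}-(G^+)^{-1}\big)B_e^T\big|=\big|B_eG^{-1}(G^+-G)(G^+)^{-1}B_e^T\big|
$$
is at most $s_e^2$ times the mean of the two variances. Hence a trial marks $e$ with probability at least
$$c_0|\hat R_e^+-\hat R_e|/s_e^2-O(\exp(-L/2)),$$
where $c_0\in(0,1]$ is absolute.

Put $\Delta_e=|b_e|+|\hat R_e^+-\hat R_e|/s_e^2$. Given the history and the new point, $e$ escapes marking with probability at most
$$\exp\big(-c_0N\Delta_e+O(N\exp(-L/2))\big).$$
Fix an arc and a starting step. The indicator that the arc has not been marked since then, divided by the product of these bounds, is a nonnegative supermartingale. So the probability that the arc stays unmarked until $\sum\Delta_e$ reaches $L^{-6}$ is at most $\exp(1-c_0L^{14})$.

Exclude this event for all arcs and all starting steps. Between two refreshes $x_e$ is constant, while $\log s_e$ and $R_e/s_e^2$ change by $O(L^{-6})$. Consequently
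$$\exp(-v_e)=w_e^{-\alpha}R_e/s_e^2+\nu/w_e$$
also changes by $O(L^{-6})$. The records therefore stay accurate.

*Cost.* We have $|b_e|\le n^{-1/2}+n^{1/2}b_e^2$ and $\|b\|_2^2\le2\|b\|_w^2/\nu$. By Lemma 3.6, rule (M2) costs $\tilde O(n+m/\sqrt n)$. The same bound holds for drawing $\chi'$, and hence for (M1), because $|a|=O(|g|+|b|)$ and $\|g\|_1\le(2m/\nu)^{1/2}\|g\|_w$.

In (M3) the coupling gives $\mathbb E|\chi^+\kappa^+-\chi\kappa|=O(\kappa\zeta)$, so $\mathbb E\operatorname{tr}(H^{-1}\Gamma)=O(\sigma^T\zeta)$. By (3.12), the expectation of $\sigma^T\zeta$ is $O(\sqrt n)$. When $G$ and $G^+$ are within a factor $2$ of $H$,
$$\mathbb E_\psi\|B\phi/s\|_2^2=O(1/\nu)\,\mathbb E_\psi\|\phi\|_H^2=O(1/\nu)\operatorname{tr}(H^{-1}\Gamma).$$
The exceptional event costs only $\tilde O(m+n)$ and is negligible. Since $\sqrt n/\nu=(m+n)/\sqrt n$, Lemma 3.6 completes the proof. ∎

### 3.5. The algorithm and its complexity

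**Algorithm 1** (*Sampled weighted path following*)

> Given a network and a vector $\bar y$ satisfying (3.1):
>
> Rescale the levels, start from (3.6), and compute all records.
>
> **while** $\eta>Z^{-4}/3$:
>
> 1. Compute $r$, and compute $g$ from (3.7).
> 2. Draw $\chi$ and solve (3.8) for $\delta$.
> 3. Draw $\chi'$, take the step (3.11), and set $\eta\leftarrow(1-\theta)\eta$.
> 4. Mark arcs by (M1)–(M3) and refresh them.
>
> Return $(\hat x,y)$ in the original scale, with $\hat x$ as in Lemma 3.1(4).

**Theorem 3.8.** *For a network with $n$ nodes, $m$ market arcs and $k$ rate arcs that satisfies (3.1), an admissible pair with $\operatorname{err}(x,y)\le\|y\|_1/Z$ can be found in an expected number of*
$$\big(m+(n+k)\sqrt n\,\big)\log^{O(1)}(2Z)$$
*operations.*

*Proof.* Algorithm 1 makes $T=O(L/\theta)=\tilde O(\sqrt n)$ steps. In the analysis, stop it at the first failure as in Lemma 3.7. By Lemma 3.5, the expected value of the stopped potential never exceeds $(T+2)m$. If $\|v\|_\infty>\beta$, then $\Phi>\exp(L)/2$. Markov's inequality and a union bound, together with Lemmas 3.3, 3.5 and 3.7, show that no failure occurs with probability at least $9/10$.

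At the last point, (3.5) gives $\|My-B^T\hat x\|_1\le2\eta\|y\|_1$. Also $\hat x^Ts\le5n\le\eta\|y\|_1/2$. The error is therefore less than $Z^{-4}\|y\|_1$, as required.

The initialization and the computation of $\hat x$ cost $\tilde O(m+n+k)$. Each step costs $\tilde O(n+k+m/\sqrt n)$ in expectation.

Abort a run if it attempts an undefined operation or exceeds ten times the resulting bound. Check the output in linear time, and restart if the run was aborted or the check fails. The expected number of runs is $O(1)$. ∎

If every good has one owner, as in [27], the market network has $k=O(n)$. Theorem 3.8 then already has the order of our main result. For dense endowments it gives only $n^{5/2}$, and another argument is needed.

## 4. Markets with arbitrary endowments

We return to the market network. Now $m$ is the number of nonzero utility and endowment coefficients, and $\tilde O$ hides powers of $\log(n/\varepsilon)$. All pairs are normalized so that $y_0=1$.

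Problem (2.2) has a solution $(x^*,y^*)$ on this network. To see this, apply Theorem 3.8 with $Z\to\infty$, taking $\bar y=\exp(-1)$ at the traders and $\bar y=1$ elsewhere. The level of a trader is at most the sum of the prices, so the equation of the hub keeps $y_0/\|y\|_1$ away from zero. After normalization the errors therefore tend to zero, and the bounds in Proposition 2.1 give a convergent subsequence. In particular $1/6\le y^*\le4n/\varepsilon$.

### 4.1. Solving the problem in a box

A *center* is a vector $z>0$ with $z_0=1$, $s(z)\ge0$ and $\|\log z\|_\infty=O(\log(n/\varepsilon))$. The *boxed network* $\mathcal N(z)$ is the market network together with market arcs $(0,i)$ and $(i,0)$ for every $i\ne0$. Their slacks are, respectively,
$$2+\log\frac{y_i}{z_iy_0}\qquad\text{and}\qquad2-\log\frac{y_i}{z_iy_0}.$$
Admissible levels thus lie in the box $|\log(y/z)|\le2$.

Dividing the trader components of $z$ by $\exp(1)$ gives a vector $\bar y$ that satisfies (3.1) for $Z=(n/\varepsilon)^{O(1)}$. Letting $Z\to\infty$ again shows that $\mathcal N(z)$ has an exact solution. The flows stay bounded in this limit because
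$$\mathbf 1^Tx\le x^Ts(\bar y)=x^Ts(y)+(B^Tx)^T\log(\bar y/y).$$

The next inequality is a two-point counterpart of Lemma 3.3. It tests the balance equations with square roots of level ratios. Powers of prices were used in [8] to obtain convex formulations of CES markets.

**Lemma 4.1.** *Let $(x,y)$ and $(x',y')$ be admissible pairs of a network, and suppose that $q=\sqrt{y'/y}$ lies in $[1/8,8]$. Then*
$$\tfrac18\sum_{i,j}\Omega_{ji}y_i(q_i-q_j)^2\le-q^T(My-B^Tx)+4x^Ts(y)+8\operatorname{err}(x',y').$$

*Proof.* Expanding arc by arc, we have
$$
\begin{aligned}
&q^T(My-B^Tx)+(1/q)^T(My'-B^Tx')\\
&\qquad=-\sum_{i,j}\Omega_{ji}y_i\frac{(q_i-q_j)^2}{q_j}+\sum_{e=(i,j)}\Big[x_e(q_i-q_j)+x'_e\Big(\frac1{q_i}-\frac1{q_j}\Big)\Big].
\end{aligned}
$$
On a market arc, $q_j/q_i=\exp((s'_e-s_e)/2)$. Hence $q_j/q_i\ge1-s_e/2$ and $q_i/q_j\ge1-s'_e/2$. The bracket is therefore at most $4x_es_e+4x'_es'_e$, and the claim follows. ∎

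For a nonnegative matrix $F$ indexed by traders $i$ and goods $j$, write $[h]_F^2=\sum F_{ij}(h_i-h_j)^2$. The following construction is the sample-and-patch method of [10], applied to a bipartite matrix.

**Lemma 4.2.** *Fix $\epsilon_0>0$. Let $F$ have at most $m$ positive entries, all between $(n/\varepsilon)^{-O(1)}$ and $(n/\varepsilon)^{O(1)}$. In time $\tilde O(m+n)$ one can find $\tilde F\ge0$ with $\tilde O(n)$ positive entries and with the same row and column sums as $F$, such that*
$$
\Big|\sum_{i,j}(F-\tilde F)_{ij}h_ih'_j\Big|\le\epsilon_0[h]_F[h']_F\quad\text{for all node vectors }h,h'. \tag{4.1}
$$
*The failure probability can be made smaller than any fixed inverse power of $\log(n/\varepsilon)$.*

*Proof.* If $n\le\log(n/\varepsilon)$, take $\tilde F=F$. Otherwise divide the entries into classes whose values agree within a factor $2$, and split each class into pieces by (T2). By the Cauchy–Schwarz inequality it suffices to treat one piece. Let $D_i,D_j$ be its row and column sums. By the normalized norm of a matrix we mean its spectral norm after division of entry $(i,j)$ by $\sqrt{D_iD_j}$.

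Keep each entry independently with probability $\min(1,N'F_{ij}(1/D_i+1/D_j))$, and divide it by that probability. The normalized summands and their variance are at most $1/N'$. Let $\epsilon'$ be any fixed inverse power of $\log(n/\varepsilon)$. By (T3), a choice $N'=\tilde O(1)$ ensures that the sampling error has normalized norm at most $\epsilon'$, and that all row and column sums have relative error at most $\epsilon'$.

Divide the result by $1+\epsilon'$. The row and column deficits are now nonnegative, are at most $2\epsilon'D$, and have equal totals. Fill them by the northwest corner rule, which adds at most one entry per node. By the Schur test, this patch has normalized norm at most $2\epsilon'$, and $F$ has normalized norm at most $1$. So $F-\tilde F$ has normalized norm at most $4\epsilon'$.

The rows and columns of $F-\tilde F$ sum to zero, so we may subtract constants from $h$ and $h'$. Then (2.3) gives (4.1), provided $\epsilon'$ is small enough. ∎

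**Lemma 4.3.** *Given a center $z$, an admissible pair of $\mathcal N(z)$ with error at most any fixed power of $\varepsilon/n$ can be found in expected time $\tilde O(m+n^{3/2})$.*

*Proof.* Put $y^0=z$. For $l=0,1,\dots$, let $F^l_{ij}=\omega_{ij}y^l_j$ be the flows on the retained endowment arcs. Compute $\tilde F^l$ by Lemma 4.2. Replace the endowment rates by $\tilde F^l_{ij}/y^l_j$, keep all other arcs, and let $M_l$ be the resulting matrix. This network has $\tilde O(n)$ rate arcs, all with rates at most $1$. By Theorem 3.8 we find in time $\tilde O(m+n^{3/2})$ an admissible pair $(x^{l+1},y^{l+1})$ for it with error at most $\xi$. Here $\xi$ is a sufficiently high fixed power of $\varepsilon/n$.

All the $y^l$ lie in the box. Hence all the seminorms $[\cdot]_{F^l}$ are within absolute factors of $[\cdot]:=[\cdot]_{F^0}$. Put $q^l=\sqrt{y^{l+1}/y^l}\in[1/8,8]$. Row and column sums are preserved, so $M_ly^l=My^l$. Since $y^{l+1}=y^l(q^l)^2$ and $[(q^l)^2]\le16[q^l]$, inequality (4.1) gives
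$$
|h^T(M-M_l)y^{l+1}|=O(\epsilon_0)\,[h]\,[q^l]\quad\text{for all }h. \tag{4.2}
$$
It also gives
$$[h]_{\tilde F^l}^2=[h]_{F^l}^2+2\sum(F^l-\tilde F^l)_{ij}h_ih_j\ge(1-2\epsilon_0)[h]_{F^l}^2 .$$

For $l\ge1$, apply Lemma 4.1 to the network with matrix $M_l$ and to the pairs $(x^l,y^l)$ and $(x^{l+1},y^{l+1})$. The residual of the first pair is
$$
M_ly^l-B^Tx^l=My^l-B^Tx^l=(M-M_{l-1})y^l+(M_{l-1}y^l-B^Tx^l). \tag{4.3}
$$
The last term has $\ell_1$-norm at most $\xi$. Using (4.2), we obtain
$$[q^l]^2\le O(\epsilon_0)\,[q^l]\,[q^{l-1}]+O(\xi).$$
For a small absolute constant $\epsilon_0$, this implies $[q^l]\le\frac12[q^{l-1}]+O(\sqrt\xi)$.

Since $[q^0]\le(n/\varepsilon)^{O(1)}$, we have $[q^{l-1}]=O(\sqrt\xi)$ after $l=O(\log(n/\varepsilon))$ rounds. Take the maximum over $|h|\le1$ in (4.2) and use (4.3). It follows that the error of $(x^l,y^l)$ in $\mathcal N(z)$ is at most $(n/\varepsilon)^{O(1)}\sqrt\xi$. We check this error, and restart if a failure of the sparsification has made it too large. ∎

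### 4.2. Moving the box

The next lemma is a version of the classical maximal-ratio argument for gross substitutes [3]. Moving a box in logarithmic coordinates is also the outer strategy of the matrix scaling method of [13].

**Lemma 4.4.** *Every exact solution $(x,y)$ of $\mathcal N(z)$ satisfies*
$$\|\log(y/y^*)\|_\infty\le\max\{0,\ \|\log(z/y^*)\|_\infty-2\}.$$

*Proof.* Suppose that $\varrho=\max(y/y^*)>1$, and let $S$ be the set of nodes that attain the maximum. The hub is not in $S$. We claim that some node of $S$ is at its lower bound $\exp(-2)z_i$. This gives $\log\varrho\le\max\log(z/y^*)-2$.

Assume the contrary. Then no box arc carries flow into $S$. If an original market arc $(i,j)$ has $x_{ij}>0$, then $y_j/y_i\le y^*_j/y^*_i$, so $j\in S$ implies $i\in S$. Thus $x$ carries nothing into $S$, and $\sum_{j\in S}(My)_j\le0$.

Similarly, $x^*_{ij}>0$ and $i\in S$ imply $j\in S$. Thus $x^*$ carries nothing out of $S$, and $\sum_{j\in S}(My^*)_j\ge0$. On the other hand, the rate arcs from the hub give
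$$\sum_{j\in S}\big(M(y-\varrho y^*)\big)_j=\sum_{i\notin S,\ j\in S}\Omega_{ji}(\varrho y^*_i-y_i)\ge|S|(\varrho-1)>0 .$$
This is a contradiction.

If $\max(y^*/y)>1$, exchange the roles of the two solutions. The same argument shows that some maximizing node is at its upper bound, which gives the other half of the estimate. ∎

**Algorithm 2** (*Linear exchange equilibrium*)

> Given a linear exchange market and $\varepsilon\in(0,1)$:
>
> Form the market network and set $z\leftarrow\mathbf 1$.
>
> **repeat** $\lceil\log(4n/\varepsilon)\rceil+1$ times:
>
> 1. Use Lemma 4.3 to find an admissible pair $(x,y)$ of $\mathcal N(z)$ with error at most $10^{-4}\varepsilon$.
> 2. Set $z\leftarrow y$.
>
> Delete the flows on the box arcs and apply Proposition 2.1.

**Theorem 4.5.** *Consider a linear exchange market as in Section 2.1, with fewer than $n$ traders and goods and with $m$ nonzero utility and endowment coefficients. For every $\varepsilon\in(0,1)$, Algorithm 2 returns an $\varepsilon$-equilibrium in the sense of (2.1). Its expected number of operations is*
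$$(m+n^{3/2})\log^{O(1)}(n/\varepsilon).$$

*Proof.* The vector $\mathbf 1$ is a center because $u_{ij}\le1$. Each round changes $\log z$ by at most $2$ in each component, so all later vectors $z$ are centers too. The operation count now follows from Lemma 4.3.

Consider one round. Apply Lemma 4.1 with an exact solution of $\mathcal N(z)$ as the first pair and the computed pair as the second. Keeping only the rate arcs that leave the hub, we get
$$\sum_i(1-q_i)^2\le64\cdot10^{-4}.$$
Hence the computed $\log y$ is within $1/2$ of the exact one in every component.

Let $D=\|\log(z/y^*)\|_\infty$. By Lemma 4.4, a round replaces $D$ by a number that is at most $\max(0,D-2)+1/2$. Initially $D\le\log(4n/\varepsilon)$. So $D\le1/2$ both before and after the last round.

In that round, therefore, $\|\log(y/z)\|_\infty\le1$, and all box arcs have slack at least $1$. Their total flow is at most $10^{-4}\varepsilon$. Deleting it leaves an admissible pair of the market network with error at most $3\cdot10^{-4}\varepsilon$. Proposition 2.1 applies. ∎

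**Corollary 4.6.** *For every linear exchange market with at most $n$ traders and goods, an $\varepsilon$-equilibrium can be found in an expected number of $n^2\log^{O(1)}(n/\varepsilon)$ operations.*

### 4.3. Comparison with earlier path-following methods

The methods of Ye [27] and Potra [23] prescribe the weights in advance. For a dense market they take on the order of $n$ steps, up to logarithms, and each step solves a dense linear system.

In Algorithm 1 the weights adapt to the point and sum to $O(n)$, which lowers the number of steps to about $\sqrt n$. The same weights have two further uses. They are the sampling probabilities that make the linear systems sparse. They also give inequality (3.4), by which a total subsidy of only $\tilde O(n)$ controls the non-monotone term caused by price-dependent incomes.

The earlier methods are deterministic and linear in $\log(1/\varepsilon)$. Their bounds remain better when $\varepsilon$ is exponentially small in $n$, as it is in the usual rounding to an exact equilibrium.

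## 5. Conclusions

We have treated the linear exchange market as a wCP on a nonlinear manifold that is nearly monotone close to a suitably weighted path. This gives a randomized method that finds an $\varepsilon$-equilibrium, for arbitrary endowments, in an expected number of $(m+n^{3/2})\log^{O(1)}(n/\varepsilon)$ real-number operations. For $m\ge n^{3/2}$ this is the number of input coefficients, up to logarithmic factors. The guarantee concerns the conditions (2.1), not the distance to exact equilibrium prices. Whether sparse exchange markets can be solved in almost linear time is not settled here.
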